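\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{^{\!\top}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cut}{cut}

\title{Local Certificates and an Approximation Scheme for Determinantal\\
MAP Selection with Gaussian and Polynomial Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

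\begin{document}
\maketitle

\begin{abstract}
MAP inference for a size-$k$ determinantal point process, also called
maximum-entropy sampling, asks for the largest $k\times k$ principal minor of a
kernel matrix. For general kernels, Nikolov's algorithm loses a factor $e^k$,
and some exponential loss is unavoidable unless $\mathrm P=\mathrm{NP}$.

We show that the factor can be lowered to $e^{\eps k}$, for every $\eps>0$, for
Gaussian (RBF) and polynomial kernels on points in any fixed dimension. The
algorithm is deterministic and runs in polynomial time. The points, the
bandwidth or degree, and the quality weights are arbitrary, and no noise term
or bound on the condition number is needed. The algorithm also returns an
upper bound on the optimal log-determinant that is within $\eps k$ of the value
it achieves. As a consequence, Fekete points and exact D-optimal designs for
polynomial regression in a fixed number of variables can be computed with
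D-efficiency $1-\eps$, for every finite candidate set, degree and number of runs.

The main step is a structure theorem. Under any reweighting of the items, the
marginal kernel of the process is close to block diagonal, with blocks whose
size depends only on the dimension and the accuracy. We prove it by writing
the expected size of the process as a volume in complex space.
\end{abstract}

\section{Introduction}

A positive semidefinite matrix $L\in\R^{n\times n}$ defines a determinantal
point process (DPP), in which a set $S$ has probability proportional to
$\det L_S$ \cite{KT12}. Its most likely set of size $k$ solves
\begin{equation}
 \OPT_k:=\max_{|S|=k}\log\det L_S .
\end{equation}
This problem is NP-hard \cite{KLQ95}. It can be solved in polynomial time with
additive error $k$ \cite{Nik15}. There is a constant $c>0$ for which additive
error $ck$ is NP-hard \cite{DEFM15}.

Xu \cite{Xu26} studies the classical ceiling $\sum_{i\le k}\log\lambda_i(L)$.
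He bounds its excess over $\OPT_k$ by the min-entropy of a projection DPP, with
equality when $L$ has rank $k$. That excess can be large, and the hardness
result shows that no efficient certificate is always tight. In applications,
however, $L$ usually comes from a standard kernel function. This leaves two
questions.
\begin{enumerate}[leftmargin=1.7em,itemsep=2pt]
\item For such kernels, can the certified gap per selected item be made
arbitrarily small?
\item Can a subset with that gap be found in polynomial time?
\end{enumerate}
We answer both positively for the following class.

\begin{definition}
A matrix $L$ is \emph{admissible in dimension $d$} if
\[
 L_{ij}=q_iq_j\,\kappa(x_i,x_j)+\zeta_i\one_{i=j}
\]
for some sites $x_1,\dots,x_n\in\R^d$, not necessarily distinct, qualities
$q_i\ge0$ and noise variances $\zeta_i\ge0$, where
\[
 \kappa(x,x')=e^{-a\|x-x'\|^2/2}\quad(a>0)
 \qquad\text{or}\qquad
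 \kappa(x,x')=(1+\langle x,x'\rangle)^a\quad(a=1,2,\dots).
\]
\end{definition}

\begin{theorem}[Approximation scheme]\label{thm:main}
There is a deterministic algorithm that, given $d\ge1$, $\eps\in(0,1)$, a matrix
$L$ admissible in dimension $d$, and $1\le k\le\rank L$, returns a set
$\widehat S$ of size $k$ and a number $\overline U$ with
\[
 \log\det L_{\widehat S}\ \le\ \OPT_k\ \le\ \overline U\ \le\
 \log\det L_{\widehat S}+\eps k .
\]
It uses $n^{(2d/\eps)^{O(d)}}$ arithmetic operations and comparisons.
\end{theorem}

The algorithm reads only the matrix, not the sites. For rational data and
fixed $d,\eps$, it also runs in polynomial time in the bit model
(Section~\ref{sec:bits}).

The difficult case is $\zeta=0$ with many sites inside one bandwidth. Then all
items are almost perfectly correlated, and $L$ has no useful block structure.
We work with the marginal kernel $K$ of a reweighted DPP instead. We compare it
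with the marginal kernel $K'$ of a second DPP on the same sites, with parameter
$sa$ in place of $a$. The key estimate, valid for arbitrary positive weights in
both processes, is
\begin{equation}\label{eq:preview}
 \sum_{i,j}K_{ij}^2\Bigl(1-\frac{(K'_{ij})^2}{K'_{ii}K'_{jj}}\Bigr)
 \le\bigl((1+s)^{2d}-1\bigr)\tr K+(1+s)^{2d}s^{-d}\tr K' .
\end{equation}
Take $s$ small and the second process sparse. Then most pairs that interact in
$K$ are almost perfectly correlated in $K'$. Random cuts based on these
correlations break $K$ into bounded pieces and lose little of its weight.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*]
\item \textbf{Locality of the marginal kernel.} Every reweighting of an
admissible kernel has a nearly block-diagonal marginal kernel, with blocks of
bounded size (Theorem~\ref{thm:local}).
\item \textbf{Removal of ill-conditioning.} For every positive semidefinite
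kernel, MAP selection reduces with error $\eps k$ to a smoothed objective whose
marginal gains are bounded in terms of $\eps$ alone (Section~\ref{sec:relax}).
\item \textbf{A certified approximation scheme.} For local kernels, a set that
no bounded swap improves gives a ceiling on $\OPT_k$
(Theorem~\ref{thm:swap}). Rounding that set proves Theorem~\ref{thm:main}.
\item \textbf{Designs and limits.} We obtain an approximation scheme for exact
D-optimal polynomial designs (Corollary~\ref{cor:design}). Unless
$\mathrm P=\mathrm{NP}$, the running time in Theorem~\ref{thm:main} cannot be
polynomial in $1/\eps$, even in the plane (Proposition~\ref{prop:hard}).
\end{enumerate}

\paragraph{Scope.}
The results concern polynomial-time approximability. The constants are large
and have not been optimized, and we report no experiments.

\section{Reader's Guide and Notation}

Section~\ref{sec:relax} applies to every kernel. The special form of the kernel
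enters through Section~\ref{sec:complex} and is summarized in
Theorem~\ref{thm:local}. Section~\ref{sec:pipeline} puts the two parts together.

\subsection*{Sets, weights and marginal kernels}
We write $L_{ij}=\langle v_i,v_j\rangle$, list eigenvalues in decreasing order,
and use natural logarithms. The empty determinant is $1$. For weights
$w\in\R_{\ge0}^n$, put $W=\diag(w)$, $w[T]=\prod_{i\in T}w_i$ and
$A(w)=\sum_iw_iv_iv_i\T$. Then
\begin{equation}\label{eq:gen}
 \det(I+A(w))=\sum_{T\subseteq[n]}w[T]\det L_T .
\end{equation}
The DPP with probabilities proportional to these summands has marginal kernel
\begin{equation}\label{eq:K}
 K(w)=I-(I+W^{1/2}LW^{1/2})^{-1},\qquad
 K(w)_{ij}=\sqrt{w_iw_j}\;v_i\T(I+A(w))^{-1}v_j .
\end{equation}
Its diagonal entries are the inclusion probabilities. Since
$0\preceq K\preceq I$,
\begin{equation}\label{eq:row}
 \textstyle\sum_jK_{ij}^2\le K_{ii}.
\end{equation}
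For a partition $\mathcal P$ of a set $Y\subseteq[n]$, let
$\cut_{\mathcal P}(K)$ be the sum of $K_{ij}^2$ over ordered pairs $i,j\in Y$
that lie in different cells.

\subsection*{Standard determinant facts}
Let $J\succ0$ be indexed by $Y$. The function $T\mapsto\log\det J_T$ is
submodular. In particular, erasing the off-diagonal blocks of $J$ does not
decrease its determinant (Fischer's inequality). Jacobi's identity states that
$\det(J^{-1})_T=\det J_{Y\setminus T}/\det J$.

\subsection*{Parameters}
For the target accuracy $\eps\in(0,1)$, we fix
\begin{equation}\label{eq:params}
 \theta=\eps/8,\qquad \omega=4/\theta^2,\qquad \delta=\theta/\omega,\qquad
 \eta_\eps=\delta^4(\eps/96)^3 .
\end{equation}

\section{Related Work}

\paragraph{DPP-MAP and maximum-entropy sampling.}
Nikolov's factor $e^k$ \cite{Nik15} holds for all kernels, and factors
$e^{O(k)}$ have recently been obtained under partition constraints
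\cite{BX26,SV26}. The survey \cite{FL25} lists polynomial-time cases in which
$L$ or $L^{-1}$ is tridiagonal or is supported on a spider with boundedly many
legs. Upper bounds obtained by partitioning $L$ go back to \cite{HLW01}. We
know of no earlier approximation scheme for the noise-free Gaussian kernel in
the plane. In spatial statistics, locality is usually derived from the
screening effect, which can fail for this kernel \cite{Ste11}.

\paragraph{Fekete points and D-optimal design.}
Fekete points maximize the absolute value of a multivariate Vandermonde
determinant. They are commonly approximated by greedy pivoting on a mesh
\cite{BDSV10}, whose general guarantee is a factor $(k!)^2$ in $\det L_S$
\cite{CM09}. For a linear model with $p$ parameters, Singh and Xie \cite{SX20}
achieve D-efficiency $1/e$ with any number of runs. They achieve $1-\eps$ with
at least $4p/\eps+12\eps^{-2}\log(1/\eps)$ runs. For polynomial models we
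remove this lower bound on the number of runs. A sublinear gap for the related
problem of logarithmic energy on the whole sphere is obtained in \cite{Kab26}.

\paragraph{Sources of the techniques.}
Analyzing bounded swaps through a partition of the union of two solutions is
due to \cite{MR10,CH12}. The clustering schemes \cite{CKM19,FRS19} also balance
the parts. Cutting by polynomials of geometrically increasing degree follows
the idea of Guth and Katz \cite{GK15}, and our individual cuts are random
hyperplanes \cite{GW95}. Lemma~\ref{lem:background} adapts the exchange
arguments of \cite{MSTX19,BMV23}. The final rounding uses the multi-affine
extension of \cite{GKT12}. Lemma~\ref{lem:trace} is an instance of Berezin's
trace formula \cite{Ber72}. Lemma~\ref{lem:product} was suggested by
Teissier's inequality for the multiplicity of a product of ideals \cite{Tei77}.

\section{Problem, Smoothing, and Rounding}\label{sec:relax}

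In this section $L\succeq0$ is arbitrary, with rank at least $k$.

\subsection{A scale at which cardinality can be repaired}
Define
\[
 \nu=\max\Bigl\{\,\sum_{l\ge k}\lambda_l(A(w)):\ w\ge0,\ \sum_iw_i=1\Bigr\}>0 .
\]
Multiplying $L$ by a positive scalar shifts all size-$k$ objective values
equally. We assume in this section that $L$ has been scaled so that
\begin{equation}\label{eq:scale}
 1/2\le\nu\le1 .
\end{equation}
To \emph{repair} a set $T$, add or delete one item at a time until its size is
$k$, always choosing the item that leaves the largest determinant.

\begin{lemma}[Repair]\label{lem:repair}
The repaired set has determinant at least $2^{-j}\det L_T$ if $|T|=k-j$, and at
least $\binom{k+j}{j}^{-2}\det L_T$ if $|T|=k+j$. In both cases it is at least
$e^{-2\theta k}\omega^{-j}\det L_T$.
\end{lemma}

\begin{proof}
We may assume $\det L_T>0$. Suppose $|T|<k$. Let $\Pi$ project onto the
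orthogonal complement of $\{v_i:i\in T\}$, and let $w$ attain $\nu$. Then
$\sum_iw_i\|\Pi v_i\|^2=\tr(\Pi A(w))\ge\nu\ge1/2$. Adding item $i$ multiplies
the determinant by $\|\Pi v_i\|^2$, so the best addition gives a factor of at
least $1/2$.

Suppose $|T|=m>k$. The $m-k$ smallest eigenvalues of $L_T$ sum to at most
$m\nu\le m$. Hence $\tr L_T^{-1}\ge(m-k)^2/m$. Deleting item $i$ multiplies the
determinant by $(L_T^{-1})_{ii}$, so the best deletion gives a factor of at
least $((m-k)/m)^2$. Multiply these factors over $m=k+j,\dots,k+1$.

The last claim follows from
$\binom{k+j}{j}\theta^j\le(1+\theta)^{k+j}\le e^{\theta k}2^j$ and $\omega\ge2$.
\end{proof}

\subsection{A light background that bounds all variances}
For weights $y$, let $G$ be the matrix with entries
$G_{ij}=v_i\T(I+A(y))^{-1}v_j$. Equivalently, $G=L(I+\diag(y)L)^{-1}$. We call
$y$ a \emph{background} if
\begin{equation}\label{eq:background}
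 \sum_iy_i=\delta k,\qquad \tr K(y)\le2k,\qquad \max_iG_{ii}\le12/\delta .
\end{equation}

\begin{lemma}\label{lem:background}
Under \eqref{eq:scale}, a background can be found by $O(k\log(k/\delta))$
exchange steps.
\end{lemma}

\begin{proof}
For all weights $w$, \eqref{eq:scale} gives
\begin{equation}\label{eq:tracebound}
 \tr K(w)=\sum_l\frac{\lambda_l(A(w))}{1+\lambda_l(A(w))}\le k-1+\sum_iw_i .
\end{equation}
We represent $y$ by $4k$ tokens of weight $\delta/4$. Initially, place four
tokens on each item of the greedy solution $S_0$, which satisfies
$\det L_{S_0}\ge e^{\OPT_k}/(k!)^2$ \cite{CM09}.

If some $G_{ii}$ exceeds $12/\delta$, add a token at $i$. This multiplies
$\det(I+A(y))$ by $1+\delta G_{ii}/4>4$. For the updated weights, the numbers
$\delta G_{jj}/4$, one for each of the $4k+1$ tokens, sum to $\tr K(y)$. This is
at most $2k$ by \eqref{eq:tracebound}. Remove the token with the smallest
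number. That multiplies the determinant by $1-\delta G_{jj}/4\ge1/2$. Each
step therefore at least doubles $\det(I+A(y))$.

By \eqref{eq:gen}, the initial determinant is at least
$\delta^ke^{\OPT_k}/(k!)^2$. Since $y$ is supported on at most $4k$ items,
\eqref{eq:gen} and Lemma~\ref{lem:repair} bound the determinant after any step
by $2^{8k}e^{\delta k}e^{\OPT_k}$. This bounds the number of steps. At
termination all three conditions in \eqref{eq:background} hold.
\end{proof}

\subsection{The smoothed objective}
Fix a background $y$. For $|S|=k$, define
\begin{align}
 F(S)&=k\log\delta+\log\det\bigl(I+A(y+\delta^{-1}\one_S)\bigr)\notag\\
     &=k\log\delta+\log\det(I+A(y))+g(S),
 \qquad g(S):=\log\det(I+G_S/\delta).\label{eq:F}
\end{align}
The formula for $g$ makes sense for sets of any size. The function $g$ is
submodular, and $0\le g(S)\le|S|\log(1+12/\delta^2)$. Keeping only the term
$T=S$ in \eqref{eq:gen} shows, at any scale, that
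\begin{equation}\label{eq:dominate}
 \log\det L_S\le F(S).
\end{equation}

\begin{proposition}[Rounding]\label{prop:round}
Under \eqref{eq:scale}, from any $k$-set $S$ one can compute in polynomial time
a $k$-set $\widehat S$ with $\log\det L_{\widehat S}\ge F(S)-\eps k/2$.
\end{proposition}

\begin{proof}
Let $w=y+\delta^{-1}\one_S$. Give each $T\subseteq[n]$ the probability
$\delta^kw[T]\,\omega^{|T\triangle S|}/Z$. This is a product distribution, and
\[
 Z=\prod_{i\in S}(1+\delta y_i+\delta\omega)\prod_{i\notin S}(1+\omega y_i)
 \le\exp\Bigl(\delta\omega k+\omega\sum_iy_i\Bigr)=e^{2\theta k}.
\]
By \eqref{eq:gen}, the expectation of $\omega^{-|T\triangle S|}\det L_T$ is
$e^{F(S)}/Z$.

Under any product distribution with marginals $p_i$, this expectation equals
\[
 \det\bigl(\diag(\alpha)+\diag(\beta)L\bigr),\qquad
 \alpha_i=(1-p_i)\,\omega^{-\one_{i\in S}},\quad
 \beta_i=p_i\,\omega^{-\one_{i\notin S}} .
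\]
It is affine in each $p_i$. We can therefore set the $p_i$ to $0$ or $1$ in
turn without decreasing it. This gives a set $T$ with
$\omega^{-|T\triangle S|}\det L_T\ge e^{F(S)-2\theta k}$. Since
$\bigl||T|-k\bigr|\le|T\triangle S|$, repairing $T$ gives log-determinant at
least $F(S)-4\theta k$.
\end{proof}

\section{The Weighted DPP in Complex Space}\label{sec:complex}

Both kernels extend to a complex domain $\Omega$ with a measure $m$.
\begin{itemize}[leftmargin=1.7em]
\item \emph{Gaussian case.} Take $\Omega=\CC^d$ with Lebesgue measure. For real
$a>0$, put
\[
 \kappa_a(z,u)=\exp\bigl(a(z\cdot\bar u-\|z\|^2/2-\|u\|^2/2)\bigr),\qquad
 c_a=(a/\pi)^d .
\]
At real points this is the Gaussian kernel.
\item \emph{Polynomial case.} Take the unit sphere of $\CC^{d+1}$ with its
uniform probability measure. For integers $a\ge1$, put
\[
 \kappa_a(z,u)=(z\cdot\bar u)^a,\qquad c_a=\tbinom{a+d}{d}.
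\]
Identify a site $x$ with $(1,x)/\sqrt{1+\|x\|^2}$, and absorb the normalizing
factors into the qualities.
\end{itemize}
In both cases
\begin{equation}\label{eq:family}
 \kappa_a(z,z)=1,\qquad \kappa_{a+b}=\kappa_a\kappa_b,\qquad
 c_{a+b}/c_a\le(1+b/a)^d .
\end{equation}
We also have the classical reproducing identity
\begin{equation}\label{eq:reproduce}
 c_a\int_\Omega\kappa_a(z,z')\kappa_a(z',u)\,dm(z')=\kappa_a(z,u),
\end{equation}
which follows from the orthogonality of monomials (see \cite{Bar61} for the
Gaussian case).

Let $H_a$ be the Hilbert space of functions with reproducing kernel $\kappa_a$.
By \eqref{eq:reproduce}, its norm is $\|f\|_a^2=c_a\int|f|^2\,dm$. Aronszajn's
product theorem \cite{Aro50} states that if $f\in H_a$ and $f'\in H_b$, then
$ff'\in H_{a+b}$ and $\|ff'\|_{a+b}\le\|f\|_a\|f'\|_b$.

\begin{definition}[Weighted system]
Fix the sites. The \emph{system} $(a,w)$ is the space $H_a$ with the norm
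\[
 \|f\|_{a,w}^2=\|f\|_a^2+\sum_iw_i|f(x_i)|^2 .
\]
We write $R$ for its reproducing kernel and $\sigma(z)=R(z,z)$. We also put
$C^{(a)}=(\kappa_a(x_i,x_j))_{ij}$, $B=W^{1/2}C^{(a)}W^{1/2}$ and
$K=B(I+B)^{-1}$.
\end{definition}

Thus $K$ is the matrix \eqref{eq:K} for $L=C^{(a)}$. The Woodbury formula gives
\begin{equation}\label{eq:R}
 R(z,u)=\kappa_a(z,u)-\sum_{i,j}\kappa_a(z,x_i)
 \bigl[W^{1/2}(I+B)^{-1}W^{1/2}\bigr]_{ij}\kappa_a(x_j,u).
\end{equation}
In particular $R(x_i,x_j)$ is real, and $K_{ij}=\sqrt{w_iw_j}\,R(x_i,x_j)$. As
for any reproducing kernel,
\begin{equation}\label{eq:extremal}
 \sigma(z)=\|R(\cdot,z)\|_{a,w}^2=\max_{f\ne0}\frac{|f(z)|^2}{\|f\|_{a,w}^2},
\end{equation}
and so $0<\sigma(z)\le1$.

One can read $\sigma$ as a posterior variance after noisy observations at the
sites. The next lemma says that the expected size of the DPP measures the
volume on which this variance has dropped.

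\begin{lemma}[Size as volume]\label{lem:trace}
$\displaystyle \tr K=c_a\int_\Omega(1-\sigma)\,dm$.
\end{lemma}

\begin{proof}
Set $u=z$ in \eqref{eq:R} and integrate the sum using \eqref{eq:reproduce}.
The result is $\tr((I+B)^{-1}B)$.
\end{proof}

Given systems $(a,w)$ and $(b,w')$, define their \emph{product} to be the
system $(a+b,w'')$ with
\[
 w_i''=w_i/\sigma'(x_i).
\]
We mark objects of the second system with one prime, and objects of the product
with two.

\begin{lemma}[Size of a product]\label{lem:product}
With $s=b/a$, we have $\tr K''\le(1+s)^d\bigl(\tr K+s^{-d}\tr K'\bigr)$.
\end{lemma}

\begin{proof}
Let $f\in H_a$ and $f'\in H_b$. By \eqref{eq:extremal},
$|f'(x_i)|^2\le\sigma'(x_i)\|f'\|_{b,w'}^2$. Hence
\[
 \|ff'\|_{a+b,w''}^2
 \le\|f\|_a^2\|f'\|_b^2+\sum_iw_i|f(x_i)|^2\,\|f'\|_{b,w'}^2
 \le\|f\|_{a,w}^2\|f'\|_{b,w'}^2 .
\]
Taking $f$ and $f'$ extremal at $z$ gives $\sigma''(z)\ge\sigma(z)\sigma'(z)$.
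Therefore $1-\sigma''\le(1-\sigma)+(1-\sigma')$ on all of $\Omega$. By
Lemma~\ref{lem:trace},
\[
 \frac{\tr K''}{c_{a+b}}\le\frac{\tr K}{c_a}+\frac{\tr K'}{c_b}.
\]
Now use \eqref{eq:family} for both ratios of constants.
\end{proof}

\section{Main Results: Locality and Swap Certificates}

\begin{theorem}[Correlation inequality]\label{thm:corr}
Let $(a,w)$ and $(b,w')$ be systems on the same sites. Put $s=b/a$ and
$\Gamma_{ij}=R'(x_i,x_j)/\sqrt{\sigma'(x_i)\sigma'(x_j)}$. Then
\[
 \boxed{\ \sum_{i,j}K_{ij}^2(1-\Gamma_{ij}^2)
 \le\bigl((1+s)^{2d}-1\bigr)\tr K+(1+s)^{2d}s^{-d}\tr K'.\ }
\]
\end{theorem}

\begin{proof}
Let $\gamma=(1+s)^d$. Fix a site $i$, and put $\sigma_i=\sigma(x_i)$ and
\[
 \Delta_i=\sum_jw_jR(x_j,x_i)^2(1-\Gamma_{ij}^2).
\]
The left side of the inequality is $\sum_iw_i\Delta_i$.
\begin{enumerate}[leftmargin=2em,itemsep=4pt]
\item \emph{Choose a test function for the product system.} Let
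\[
 h(z)=R(z,x_i)\,R'(z,x_i)/\sqrt{\sigma'(x_i)},
\]
which lies in $H_{a+b}$. By Cauchy--Schwarz,
$|R'(z,x_i)|^2\le\sigma'(z)\sigma'(x_i)\le\sigma'(x_i)$. So
$|h(z)|\le|R(z,x_i)|$ on $\Omega$. The integral form of the norms now gives
$\|h\|_{a+b}^2\le\gamma\|R(\cdot,x_i)\|_a^2$.

\item \emph{Add the contribution of the sites.} We have
$w_j''|h(x_j)|^2=w_jR(x_j,x_i)^2\Gamma_{ij}^2$. Since $\gamma\ge1$ and
$\|R(\cdot,x_i)\|_{a,w}^2=\sigma_i$,
\[
 0<\|h\|_{a+b,w''}^2\le\gamma(\sigma_i-\Delta_i),\qquad
 w_i''|h(x_i)|^2=w_i\sigma_i^2 .
\]

\item \emph{Bound the inclusion probability from below.} By
\eqref{eq:extremal},
\[
 K''_{ii}=w_i''\sigma''(x_i)\ge\frac{w_i\sigma_i^2}{\gamma(\sigma_i-\Delta_i)}
 \ge\frac{w_i(\sigma_i+\Delta_i)}{\gamma}=\frac{K_{ii}+w_i\Delta_i}{\gamma}.
\]
\end{enumerate}
Summing over $i$ gives $\sum_iw_i\Delta_i\le\gamma\tr K''-\tr K$.
Lemma~\ref{lem:product} finishes the proof.
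\end{proof}

When all $w_i'$ are positive, this is \eqref{eq:preview}.

\subsection{From the correlation inequality to bounded blocks}
We now choose the second system so that its inclusion probabilities are a
small multiple of those of the first.

\begin{corollary}\label{cor:resolve}
Let $(a,w)$ be a system with all $w_i>0$. Put $\mu_i=K_{ii}$ and $N=\tr K$. For
every $s\in(0,1/(2d)]$ there is a real correlation matrix $\Gamma$ with
\[
 \sum_{i,j}K_{ij}^2(1-\Gamma_{ij}^2)\le7dsN
 \qquad\text{and}\qquad
 \sum_j\mu_j\Gamma_{ij}^2\le(2/s)^{d+1}\quad\text{for every }i .
\]
\end{corollary}

\begin{proof}
First suppose that $b=sa$ is an allowed parameter, as it always is in the
Gaussian case. Fix $Z\subseteq[n]$. The product of the systems
$(b,\lambda\one_Z)$ and $(a-b,0)$ is $(a,\lambda\one_Z)$. Apply
Lemma~\ref{lem:product} to this product and let $\lambda\to\infty$. The traces
tend to ranks, so $\rank C^{(a)}_Z\le s^{-d}\rank C^{(b)}_Z$. Since
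$K\preceq I$ and $K\preceq B$,
\[
 \sum_{i\in Z}\mu_i\le\rank K_Z\le\rank C^{(a)}_Z\le s^{-d}\rank C^{(b)}_Z .
\]

By Edmonds' description of the independent-set polytope of a matroid
\cite{Edm70},
\[
 \operatorname{conv}\{\one_T:\det C^{(b)}_T>0\}
 =\Bigl\{p\ge0:\ \sum_{i\in Z}p_i\le\rank C^{(b)}_Z
 \text{ for all nonempty }Z\Bigr\}.
\]
The vector $p=s^{d+1}\mu$ satisfies all these inequalities strictly, so it is
an interior point. Consequently the function
\[
 u\longmapsto\log\sum_Te^{\langle u,\one_T\rangle}\det C^{(b)}_T
 -\langle u,p\rangle
\]
tends to infinity as $\|u\|\to\infty$ in $\R^n$. Let $u$ minimize it, and set
$w_i'=e^{u_i}$. The gradient vanishes, which says that the system $(b,w')$ has
$K'_{ii}=p_i$ for all $i$.

Take $\Gamma$ from Theorem~\ref{thm:corr}, so that
$K'_{ij}=\sqrt{p_ip_j}\,\Gamma_{ij}$. Then \eqref{eq:row} for $K'$ gives
$\sum_j\mu_j\Gamma_{ij}^2\le s^{-(d+1)}$. Since $\tr K'=s^{d+1}N$ and
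$2ds\le1$, the bound in Theorem~\ref{thm:corr} is at most
$(e^{2ds}-1+es)N\le7dsN$.

In the polynomial case with $sa\ge1$, apply this argument with
$\lfloor sa\rfloor/a\in[s/2,s]$ in place of $s$. If $sa<1$, then
$N\le\binom{a+d}{d}\le(a+1)^d\le(2/s)^d$, and the all-ones matrix works.
\end{proof}

\begin{definition}[Locality]
A matrix $L\succeq0$ is \emph{$(\eta,t)$-local} if the following holds. For all
weights $w\ge0$ and all $Y\subseteq[n]$, there is a partition $\mathcal P$ of
$Y$ into cells of at most $t$ items with
\[
 \cut_{\mathcal P}(K(w))\le\eta\,\bigl(\tr K(w)+|Y|\bigr).
\]
\end{definition}

\begin{theorem}[Admissible kernels are local]\label{thm:local}
For every $\eta\in(0,1)$, every matrix admissible in dimension $d$ is
$(\eta,t)$-local with $t=\lceil(1000d^3/\eta^2)^{d+2}\rceil$.
\end{theorem}

\begin{proof}
\begin{enumerate}[leftmargin=2em,itemsep=4pt]
\item \emph{Remove the qualities and the noise.} Let $K$ belong to the system
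with weights $w_iq_i^2/(1+w_i\zeta_i)$, and let
$D=\diag\bigl((1+w_i\zeta_i)^{-1/2}\bigr)$. By \eqref{eq:K},
$I-K(w)=D(I-K)D$. Hence $|K(w)_{ij}|\le|K_{ij}|$ for $i\ne j$, and
$\tr K(w)\ge\tr K$. It suffices to treat $K$. Sites of weight zero have zero
rows in $K$, so we make them singletons and discard them. Put $\mu_i=K_{ii}$
and $N=\tr K$.

\item \emph{Make one random cut at each scale.} Set
\[
 s=\frac{\eta^2}{500d^3},\qquad M=(2/s)^{d+1},\qquad
 s_\ell=s\,(2/3)^{\ell/(d+1)} .
\]
Choose an integer $\ell_0\ge1$ with $2^{-\ell_0}N\le M$. For
$0\le\ell<\ell_0$, let $\Gamma^\ell$ be given by Corollary~\ref{cor:resolve}
at $s_\ell$. Thus $\sum_j\mu_j(\Gamma^\ell_{ij})^2\le(3/2)^\ell M$.

The entrywise square of $\Gamma^\ell$ is a correlation matrix. Independently
for each $\ell$, draw a centered Gaussian vector with this covariance, and
record the signs of its coordinates. Two coordinates with correlation
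$\rho\in[0,1]$ have different signs with probability $\arccos(\rho)/\pi$, and
\begin{equation}\label{eq:arccos}
 \frac{1-\rho}{2}\le\frac{\arccos\rho}{\pi}\le\frac{\sqrt{1-\rho}}{2}.
\end{equation}
Put two sites in the same cell if their signs agree at every level.

\item \emph{The cut is small.} By \eqref{eq:row}, $\sum_{i,j}K_{ij}^2\le N$.
By \eqref{eq:arccos} and Cauchy--Schwarz, the expected cut is at most
\[
 \frac12\sum_\ell\sum_{i,j}K_{ij}^2\sqrt{1-(\Gamma^\ell_{ij})^2}
 \le\frac N2\sum_\ell\sqrt{7ds_\ell}\le15\,d^{3/2}\sqrt s\,N .
\]
The last step uses
$\sum_{\ell\ge0}(2/3)^{\ell/(2d+2)}\le1+(2d+2)/\log(3/2)\le11d$.

\item \emph{The cells are light.} Let $m_\ell(i)$ be the total $\mu$-mass of the
sites that agree with $i$ at levels $\ell,\dots,\ell_0-1$, with
$m_{\ell_0}(i)=N$. A site $j$ agrees with $i$ at level $\ell$ with probability
at most $(1+(\Gamma^\ell_{ij})^2)/2$, independently of the other levels. Hence
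\[
 \E\,m_\ell(i)\le\tfrac12\E\,m_{\ell+1}(i)+\tfrac12(3/2)^\ell M .
\]
Iterating gives
$\E\,m_0(i)\le2^{-\ell_0}N+\frac M2\sum_{\ell\ge0}(3/4)^\ell\le3M$.

\item \emph{Convert mass to cardinality.} Restrict the partition to $Y$. Make
$i\in Y$ a singleton if $\mu_i<\sqrt s$ or $m_0(i)>M/\sqrt s$. By
\eqref{eq:row}, isolating $i$ adds at most $2\mu_i$ to the cut. By Markov's
inequality, the expected total addition is at most $2\sqrt s\,|Y|+6\sqrt s\,N$.
Every other cell now has at most $M/s\le t$ items.
\end{enumerate}
The expected cut is at most $21d^{3/2}\sqrt s\,(N+|Y|)\le\eta(N+|Y|)$, so some
outcome satisfies this bound.
\end{proof}

\subsection{From bounded blocks to a certificate}
We return to the objective $F$ in \eqref{eq:F}. Call a $k$-set \emph{$r$-stable}
if no exchange of at most $r$ of its items for equally many others increases
$F$ by more than $\eps/4$.

\begin{theorem}[Swap certificate]\label{thm:swap}
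Let $L$ be $(\eta_\eps,t)$-local, let $y$ be a background, and let $S$ be
$t^2$-stable. Then
\[
 \OPT_k\le F(S)+\eps k/2 .
\]
The scaling condition \eqref{eq:scale} is not needed.
\end{theorem}

\begin{proof}
Let $O$ attain $\OPT_k$. By \eqref{eq:F} and \eqref{eq:dominate}, it suffices
to show that $g(O)\le g(S)+\eps k/2$. Put $Y=S\cup O$ and
$J=(I+G_Y/\delta)^{-1}$.
\begin{enumerate}[leftmargin=2em,itemsep=4pt]
\item \emph{Partition $Y$.} Let $w=y+\delta^{-1}\one_Y$. For $i,j\in Y$, the
Woodbury formula gives
\[
 (I-J)_{ij}=\delta^{-1}v_i\T(I+A(w))^{-1}v_j .
\]
Since $w_i\ge\delta^{-1}$ on $Y$, \eqref{eq:K} shows that
$|J_{ij}|\le|K(w)_{ij}|$ for $i\ne j$. The matrix $A(w)-A(y)$ has rank at most
$2k$, so interlacing gives $\tr K(w)\le\tr K(y)+2k\le4k$. By locality, $Y$ has
a partition into cells of size at most $t$ for which $\cut(J)\le6\eta_\eps k$.

\item \emph{Balance the cells.} For each cell, take its number of items in $S$
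minus its number of items in $O$. These integers lie in $[-t,t]$ and sum to
zero. By Lemma~\ref{lem:zerosum}, we can merge the cells into groups
$Y_1,\dots,Y_h$ with
\[
 |Y_c|\le2t^2,\qquad |S\cap Y_c|=|O\cap Y_c|\ge1 .
\]
In particular $h\le k$. Let $\widetilde J$ be the block-diagonal part of $J$ for
these groups. Merging cells does not increase the cut, so
$\|\widetilde J-J\|_F^2\le6\eta_\eps k$.

\item \emph{Compare the determinants.} For $\tau>0$, monotonicity and concavity
of $\log\det$ give
\begin{align*}
 \log\det\widetilde J
 &\le\log\det(J+\tau I)+\tr\bigl((J+\tau I)^{-1}(\widetilde J-J)\bigr)\\
 &\le\log\det J+\tau\tr J^{-1}
   +\sqrt{\frac{\tr J^{-1}}{4\tau}}\;\|\widetilde J-J\|_F .
\end{align*}
The second line uses $(\lambda+\tau)^2\ge4\lambda\tau$ for each eigenvalue
$\lambda$ of $J$. By \eqref{eq:background}, $\tr J^{-1}\le26k/\delta^2$. Taking
$\tau=(6\eta_\eps\delta^2/26)^{1/3}$ yields
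\begin{equation}\label{eq:pinch}
 \log\det\widetilde J-\log\det J\le24(\eta_\eps/\delta^4)^{1/3}k=\eps k/4 .
\end{equation}

\item \emph{Sum the swap inequalities.} Let $O_c=O\cap Y_c$ and
$S^{(c)}=(S\setminus Y_c)\cup O_c$. Passing from $S$ to $S^{(c)}$ exchanges at
most $t^2$ items, so $g(S^{(c)})-g(S)\le\eps/4$. By submodularity and the Schur
complement formula,
\[
 g(S^{(c)})-g(S\setminus Y_c)
 \ge g\bigl((Y\setminus Y_c)\cup O_c\bigr)-g(Y\setminus Y_c)
 =\log\det\bigl((J_{Y_c})^{-1}\bigr)_{O_c}.
\]
Submodularity also gives $\sum_c\bigl(g(S)-g(S\setminus Y_c)\bigr)\le g(S)$.
Summing over $c$, we obtain
\[
 \log\det(\widetilde J^{-1})_O\le g(S)+\eps k/4 .
\]
\end{enumerate}
Finally, Jacobi's identity, Fischer's inequality and \eqref{eq:pinch} give
\[
 \log\det(\widetilde J^{-1})_O
 =\log\frac{\det\widetilde J_{Y\setminus O}}{\det\widetilde J}
 \ge\log\frac{\det J_{Y\setminus O}}{\det J}-\frac{\eps k}4
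 =g(O)-\frac{\eps k}4 .
\]
The last two displays prove the theorem.
\end{proof}

\subsection{Why partitioning the kernel itself is insufficient}
Take distinct sites on a line, and let $L=C^{(a)}$ be Gaussian. Expanding
$e^{axx'}$ and applying Cauchy--Binet shows that, as $a\to0$,
\[
 \det L_S=(1+O(a))\,\frac{a^{k(k-1)/2}}{\prod_{l<k}l!}
 \prod_{\{i,j\}\subseteq S}(x_i-x_j)^2 .
\]
Splitting $S$ into parts of sizes $k_1$ and $k_2$ and applying Fischer's
inequality therefore loses a factor of order $a^{-k_1k_2}$. This loss is
unbounded for every nontrivial split. By contrast, the bound in
Theorem~\ref{thm:local} does not depend on $a$.

\section{The Certified Approximation Pipeline}\label{sec:pipeline}

Let $e_j(L)$ be the $j$th elementary symmetric function of the eigenvalues of
$L$. It can be read from the characteristic polynomial.

\begin{algorithm}[H]
\caption{Smoothed local search with a certificate}\label{alg:main}
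\begin{algorithmic}[1]
\Require $L\succeq0$; size $k\le\rank L$; accuracy $\eps$; block size $t$.
\For{$\lambda=2^je_k(L)/e_{k-1}(L)$, where $j=-2n-1,\dots,2n+1$}
 \State Work with the matrix $L/\lambda$ in this iteration.
 \State Run the exchanges of Lemma~\ref{lem:background} for at most the number
 of steps proved there.
 \State If the resulting $y$ violates \eqref{eq:background}, go to the next
 $\lambda$.
 \State From any $k$-set $S$, exchange up to $t^2$ items while this multiplies
 $e^{F(S)}$ by more than $1+\eps/4$.
 \State Record the ceiling $F(S)+k\log\lambda+\eps k/2$.
 \State Round and repair $S$ as in Proposition~\ref{prop:round}, and record the
 resulting set.
\EndFor
\State \Return the recorded set of largest determinant and the smallest
recorded ceiling.
\end{algorithmic}
\end{algorithm}

The logarithms are only notation, since every decision compares rational
expressions in the entries of $L$. The auxiliary systems and the partitions
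appear only in the analysis.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $t$ from Theorem~\ref{thm:local} with $\eta=\eta_\eps$. Since $\eta_\eps$
is a constant multiple of $\eps^{15}$, we have $t^2=(2d/\eps)^{O(d)}$. Locality
is invariant under scaling, and the swap stage ends at a $t^2$-stable set. By
Theorem~\ref{thm:swap}, every recorded ceiling is at least $\OPT_k$.

Uniform weights show that $\nu\ge\lambda_k(L)/n$. The bound
$A(w)\preceq A(\one)$ for probability vectors $w$ shows that
$\nu\le n\lambda_k(L)$. The ratio $e_k(L)/e_{k-1}(L)$ is within a factor $2^n$
of $\lambda_k(L)$. Hence some trial matrix $L/\lambda$ satisfies
\eqref{eq:scale}. In that iteration Lemma~\ref{lem:background} finds a
background. By Proposition~\ref{prop:round}, the recorded set is then within
$\eps k$ of the recorded ceiling.

Since $0\le g\le k\log(1+12/\delta^2)$ on $k$-sets, each iteration makes
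$O(k\eps^{-1}\log(1/\delta))$ swaps. Finding a swap takes $n^{2t^2+O(1)}$
operations. All other steps take time polynomial in $n$ and $\log(1/\delta)$.
\end{proof}

For admissible kernels of rank $k$, the theorem computes the min-entropy
studied in \cite{Xu26} to within $\eps k$. It also covers anisotropic Gaussian
kernels, by a linear change of variables, and the kernel
$e^{a\langle x,x'\rangle}$, by a change of qualities.

\subsection{Fekete points and exact D-optimal designs}
Let the columns of $\Phi\in\R^{n\times p}$ be a basis for the polynomials of
degree at most $a$, restricted to the sites. Write $\Phi_S$ for the rows in
$S$. For a number of runs $r$ with $p\le r\le n$, put
\[
 \mathcal D(S)=\det(\Phi_S\T\Phi_S),\qquad
 \mathcal D^*=\max_{|S|=r}\mathcal D(S).
\]
The \emph{D-efficiency} of $S$ is $(\mathcal D(S)/\mathcal D^*)^{1/p}$. The case
$r=p$ defines Fekete points. Replicated runs are modeled by repeating sites.

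\begin{corollary}\label{cor:design}
Fix $d$ and $\eps\in(0,1)$. For all sites in $\R^d$, all degrees $a$ and all
run sizes $r$, a design with D-efficiency at least $1-\eps$ can be computed with
a number of operations polynomial in $n$ and $a$.
\end{corollary}

\begin{proof}
If $r>16p/\eps^3$, then $r\ge4p/\eps+12\eps^{-2}\log(1/\eps)$, and the
algorithm of \cite{SX20} applies. Assume $r\le16p/\eps^3$.

A change of basis does not affect efficiency. We may therefore assume that
$\Phi\Phi\T$ is the polynomial kernel matrix. For $0<\zeta\le1$, the matrix
$L=\Phi\Phi\T+\zeta I$ is admissible, and every $r$-set satisfies
\[
 \mathcal D(S)\le\zeta^{p-r}\det L_S=\det(\Phi_S\T\Phi_S+\zeta I)
 \le\mathcal D(S)+\zeta\bigl(1+\tr\Phi\Phi\T\bigr)^p .
\]
Cauchy--Binet gives $\mathcal D^*\ge2^{-n}e_p(\Phi\Phi\T)$. So we can compute a
$\zeta$ for which the last term above is at most $(\eps/2)e^{-p}\mathcal D^*$.
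Apply Theorem~\ref{thm:main} with size $r$ and accuracy $\eps^4/32$. Its
additive error is at most $\eps p/2$. Hence
$\mathcal D(\widehat S)\ge(1-\eps/2)e^{-\eps p/2}\mathcal D^*$, and the
efficiency is at least $(1-\eps/2)^2\ge1-\eps$.
\end{proof}

\subsection{Finite precision}\label{sec:bits}
For rational $L$ and $\eps$, all numbers compared in Algorithm~\ref{alg:main}
have polynomial bit length. It remains to treat Gaussian kernels specified by
rational $x_i,q_i,\zeta_i$ and $a$, whose entries must be approximated.

First, locality survives a small relative error. Suppose $L$ is
$(\eta,t)$-local and $(1-\gamma)L\preceq\widetilde L\preceq(1+\gamma)L$, with
$\gamma\le\sqrt\eta\le1/2$. The map $B\mapsto B(I+B)^{-1}$ is operator
monotone. So for any weights, the marginal kernels satisfy
$(1-\gamma)K\preceq\widetilde K\preceq(1+\gamma)K$. Thus
$\|(\widetilde K-K)_Y\|_F^2\le\eta|Y|$ and $\tr K\le2\tr\widetilde K$. It
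follows that $\widetilde L$ is $(4\eta,t)$-local. Each size-$k$
log-determinant changes by at most $2\gamma k$.

Second, such a rational $\widetilde L$ can be computed in polynomial time. It
suffices to approximate $C^{(a)}$ on the distinct sites, because repetitions,
qualities and noise preserve the two matrix inequalities. The $i$th diagonal
entry of $(C^{(a)})^{-1}$ is the least value of $\|f\|_a^2$ subject to
$f(x_j)=\one_{i=j}$ for all $j$. Translate the sites so that $x_i=0$, and take
\[
 f(z)=P(z)e^{-a\|z\|^2/2},\qquad
 P(z)=\prod_{j\ne i}\Bigl(1-\frac{z\cdot x_j}{\|x_j\|^2}\Bigr)
 =\sum_\alpha P_\alpha z^\alpha .
\]
Then $\|f\|_a^2=\sum_\alpha P_\alpha^2\,\alpha!/a^{|\alpha|}$, which is at most
$2^{\mathrm{poly}}$ in the input length. Therefore
$\lambda_{\min}(C^{(a)})\ge2^{-\mathrm{poly}}$, and polynomially many bits per
entry suffice.

Now take $\eta=\eta_{\eps/2}/4$ and $\gamma\le\min(\sqrt\eta,\eps/8)$. Run the
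algorithm on $\widetilde L$ with accuracy $\eps/2$, and add $2\gamma k$ to its
ceiling. This gives Theorem~\ref{thm:main} in the bit model.

\section{Discussion and Limitations}

\paragraph{Exact selection remains hard.}
A fully polynomial scheme is not available, as we prove in
Appendix~\ref{app:hard}.

\begin{proposition}\label{prop:hard}
For Gaussian kernels in the plane, with unit qualities and no noise, it is
NP-hard to approximate $\OPT_k$ within additive error $n^{-19}$.
\end{proposition}

\paragraph{The dimension must be restricted.}
For the polynomial kernel of degree one and $k=d+1$, the determinant $\det L_S$
is $(d!)^2$ times the squared volume of the simplex on $S$. When $d$ is part of
the input, this is NP-hard to approximate within $c^d$ for some $c>1$
\cite{DEFM15}. So Theorem~\ref{thm:main} cannot hold with an exponent
independent of $d$, unless $\mathrm P=\mathrm{NP}$.

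\paragraph{The swaps are large.}
We do not obtain a running time of the form $f(d,\eps)\,n^{O(1)}$. Our analysis
also concerns swaps for the smoothed objective $F$. It makes no claim about
swaps applied directly to $\log\det L_S$.

\paragraph{Other kernels.}
The algorithm works for every local kernel. Our proof of locality uses both
the product rule \eqref{eq:family} and the integral identity
\eqref{eq:reproduce}. It does not cover, for example, the rational quadratic
kernel.

\section{Conclusion}
In fixed dimension, determinantal MAP selection with a Gaussian or polynomial
kernel can be solved and certified to any fixed accuracy per selected item. The
kernel matrix may be dense and nearly singular, but all its reweighted marginal
kernels are close to having bounded blocks. After a small smoothing of the
objective, that structure makes bounded swaps sufficient.

\appendix
\section{Additional Proof Details}

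\subsection{Balancing cells}
The following fact is standard.

\begin{lemma}\label{lem:zerosum}
A list of integers in $[-t,t]$ with sum zero can be partitioned into zero-sum
lists of at most $2t$ terms each.
\end{lemma}

\begin{proof}
Split the list into minimal nonempty zero-sum lists. Consider one with $h\ge2$
terms, all necessarily nonzero. Order it by taking a positive term when the
current sum is at most zero, and a negative term otherwise. All partial sums
lie in $\{-t+1,\dots,t\}$. By minimality, the partial sums of lengths
$0,\dots,h-1$ are distinct. Hence $h\le2t$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:hard}}\label{app:hard}
We adapt the reduction for unit disk graphs in \cite{CCJ90}. Independent set is
NP-hard on planar graphs of maximum degree three \cite{GJ77}. Such a graph can
be drawn in polynomial time on a grid of polynomial size, with its edges as
internally disjoint grid paths \cite{Val81}.

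Scale the drawing by $12$ and put a site at each vertex. On one grid segment of
each edge, place sites at offsets $0,3,5,7,9,12$. On its other segments use
offsets $0,3,6,9,12$. Coinciding sites are identified. Consecutive sites on an
edge are at distance at most $3$, and all other pairs are at distance at least
$4$. Each edge receives an even number of interior sites, and subdividing an
edge twice raises the independence number by exactly one. It is therefore
NP-hard to decide whether there are $k$ sites with all pairwise distances at
least $4$.

Let $n\ge3$ be the number of sites, and set $L_{ij}=n^{-\|x_i-x_j\|^2}$. This
is a Gaussian kernel with rational entries of polynomial length. If a separated
$k$-set $S$ exists, then $L_S=I+E$ with $\tr E=0$ and $\|E\|_F^2\le n^{-30}$.
Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we get $\OPT_k\ge-n^{-30}$.
Otherwise every $k$-set contains a pair with $L_{ij}\ge n^{-9}$. Fischer's
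inequality then gives $\OPT_k\le\log(1-n^{-18})\le-n^{-18}$. The two bounds
differ by more than $2n^{-19}$. \qed

\end{document}
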